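# Arbitrarily many stable periodic solutions in a next generation neural field model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many stable periodic solutions can coexist in the neural field equation for a ring of theta neurons with coupling kernel $(1+A\cos x)/2\pi$, without delays or forcing. We prove that this number is unbounded over parameter space, for every pulse shape $(1-\cos\theta)^n$ and for infinitely narrow pulses. For suitable fixed values of the mean drive $\eta_0$ and the coupling strength $\kappa>0$, it grows at least like $\log(1/|A|)$ as $A$ and the heterogeneity tend to zero within a horn-shaped region. For infinitely narrow pulses this holds, with one sign of $A$, for all but a discrete set of drives in $(-\kappa^2/4,0)$. For pulses of finite width we also require weak coupling. The solutions are standing waves, distinguished by their symmetry and by the number of spikes per cycle.

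## Introduction

A network of neurons with fixed parameters may support several collective rhythms, the one observed being selected by the initial condition. It is then natural to ask whether the simplicity of a network limits the number of its rhythms.

The question can be made precise for theta neurons, since the Ott–Antonsen ansatz [1] gives exact macroscopic equations for infinite networks of them [2–4]. For neurons on a ring one obtains a next generation neural field model [3,5]. Laing and Omel'chenko [6], building on [7], showed that its periodic solutions satisfy a self-consistency equation. For a cosine kernel they numerically followed two families of solutions, one with a spatio-temporal symmetry and one without, which are stable in adjacent parameter intervals. Their method has since been extended to distributed and conduction delays [8]. These works do not address how many solutions the self-consistency equation can have at one parameter value.

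Earlier results might suggest a small number. A single all-to-all coupled population with infinitely narrow pulses has no collective oscillations [9,10], and the standing waves described in [11] for the corresponding field are damped. For pulses of finite width, bifurcation studies of one or two populations find a few limit cycles [2,9]. More elaborate families of solutions have been found numerically for asymmetric kernels [12]. Large numbers of coexisting periodic solutions are known to be produced by long delays [13,14].

Here we show that there is no bound, even for the symmetric, undelayed model of [6]. The solutions we construct occur for excitable neurons with excitatory, nearly all-to-all coupling and weak heterogeneity. For pulses of finite width the coupling must also be weak. Both symmetry types seen in [6] appear, and we prove nonlinear stability within the neural field equation.

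Several of our tools are known. Identical theta neurons have reversible dynamics and continuous families of periodic orbits [15]. Our coordinates are a version of the Watanabe–Strogatz transformation [16,17], which was combined with averaging for a different problem in [18]. The reduction of weakly coupled neurons to pulse-coupled ones goes back to [19]. Resonances accumulating on a homoclinic loop are classical for forced oscillators [20], as is the abundance of attractors in weakly damped forced systems [21]. In our problem there is no forcing. Instead, a uniform oscillation amplifies a weak spatial pattern, and the pattern in turn sustains the oscillation.

Section I presents the model. In Sec. II we state the main result and prove it. We conclude in Sec. III. Two integrals needed in the proof are analysed in the Appendix.

## I. Neural field model

The model of [6] is

$$
\frac{\partial z}{\partial t}=\frac{(i\eta_0-\gamma)(1+z)^2-i(1-z)^2}{2}+\kappa\frac{i(1+z)^2}{2}\,\mathcal K H_n(z).\tag{1}
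$$

The local order parameter $z(x,t)$ is continuous and $2\pi$-periodic in $x$, with $|z|<1$. The drives of the neurons have a Lorentzian distribution with centre $\eta_0$ and width $\gamma>0$. The operator $\mathcal K$ is convolution with $(1+A\cos x)/2\pi$, so that

$$
\mathcal Ku=\langle u\rangle+\frac A2\,\Pi u,\qquad (\Pi u)(x)=\frac1\pi\int_0^{2\pi}\cos(x-y)u(y)\,dy .
$$

Here $\langle\cdot\rangle$ is the spatial mean, and $\Pi$ projects onto the span of $\cos x$ and $\sin x$.

The function $H_n$ is the harmonic extension to the unit disc of the pulse $P_n(\theta)=a_n(1-\cos\theta)^n$, where $a_n=2^n/\binom{2n}{n}$ and $n\ge1$. We also allow infinitely narrow pulses, for which $H_\infty(z)=\operatorname{Re}[(1-z)/(1+z)]$.

The variable $w=i(1-z)/(1+z)$ lies in the upper half-plane and satisfies

$$
\frac{\partial w}{\partial t}=w^2+\eta_0+i\gamma+\kappa\,\mathcal K\operatorname{Re}g_n(w),\tag{2}
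$$

where $\operatorname{Re}g_n(w)=H_n(z)$. We have $g_\infty(w)=-iw$, while for finite $n$ the function $g_n$ is a real polynomial in $z=(i-w)/(i+w)$. Since $P_n(0)=0$, Poisson's formula gives

$$
g_n(-\bar w)=\overline{g_n(w)},\qquad g_n(w)=-ic_nw+O(w^2),\tag{3}
$$

where $c_\infty=1$ and

$$
c_n=\frac1{2\pi}\int_0^{2\pi}\frac{P_n(\theta)}{\sin^2(\theta/2)}\,d\theta=\frac{2n}{2n-1}.
$$

The instantaneous firing rate is $\pi^{-1}\operatorname{Im}w$ [4]. For a solution of minimal period $T$, the mean number of spikes per cycle at position $x$ is therefore

$$
N(x)=\frac1\pi\int_0^T\operatorname{Im}w(x,t)\,dt .
$$

We call a periodic solution $z$ *stable* if every solution starting sufficiently close to it in the maximum norm stays close and converges exponentially to a translate $z(x+x_0,t+t_0)$.

## II. Periodic states

Our main result is the following.

**Theorem.** *There are a set $Z\subset(-1/4,0)$, with no accumulation point except possibly $-1/4$, and signs $\sigma(\eta)=\pm1$, equal to $+1$ for $\eta$ near $0$, with the following property.*

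*Fix $n\in\{1,2,\dots,\infty\}$, $\eta\in(-1/4,0)\setminus Z$ and $\kappa>0$. If $n$ is finite, assume that $\kappa$ is sufficiently small, depending on $n$ and $\eta$. Put $\eta_0=(c_n\kappa)^2\eta$. Then there are positive constants $\nu,A_0,m_0$ such that, whenever*

$$
0<\sigma A<A_0,\qquad |A|^{1+\nu}\le\gamma\le\frac{|A|}{\log(1/|A|)},\tag{4}
$$

*Eq. (1) has a stable periodic solution $z_m$ for every integer $m$ with*

$$
m_0\le m\le\nu\log(1/|A|).\tag{5}
$$

*Each $z_m$ is even in $x$ and not spatially uniform. If $T$ denotes its minimal period, then:*

*(i) For odd $m$, $z_m(\pi-x,t+T/2)=z_m(x,t)$ and $N(x)=m+o(1)$.*

*(ii) For even $m$, no rotation or reflection of the ring acts on $z_m$ as a time shift by $T/2$, and $N(x)=m/2+o(1)$.*

*(iii) The ratio $T/m$ and the amplitude of oscillation of the firing rate lie between positive constants independent of $x,m,A,\gamma$.*

*The terms $o(1)$ tend to zero as $A\to0$, uniformly in $x$, $m$ and $\gamma$.*

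By (i) and (ii), no two of these solutions are related by a symmetry. Thus at least $\nu\log(1/|A|)-m_0$ different stable periodic solutions coexist throughout the region (4).

In Sec. II A we derive necessary conditions which explain the form of this result. Section II B describes the resonant orbits of the limit $A=\gamma=0$, and Sec. II C gives the Poincaré map near them. Existence, stability and properties (i)–(iii) are proved in Secs. II D–F.

### A. Necessary conditions

**Proposition 1.** *Let $z$ be a spatially non-uniform $T$-periodic solution of Eq. (1), for any parameters with $\gamma>0$. Put $r=\operatorname{Im}w$ and*

$$
\Lambda(x)=\exp\int_0^T\left(2ir-\frac{\gamma}{r}\right)dt .
$$

*Then $z$ is smooth in $x$, and $\gamma\le|\kappa A|\max_t\langle H_n(z)\rangle$. Moreover, at some point $x$,*

$$
|1-\Lambda(x)|\le|\kappa A|\int_0^T\frac{\langle H_n(z)\rangle}{r(x,t)}\,dt.\tag{6}
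$$

**Proof:** Regard (2) as a Riccati equation with a given input, which is smooth in $x$. Since $\partial_t\log r=2\operatorname{Re}w+\gamma/r$, the multiplier $\exp\int_0^T2w\,dt$ of its periodic solution equals $\Lambda(x)$. As $|\Lambda(x)|<1$, smoothness follows from the implicit function theorem.

The function $\xi=\partial_xw/r$ is not identically zero and satisfies

$$
\partial_t\xi=\left(2ir-\frac\gamma r\right)\xi+\frac{\kappa A}{2r}\,\Pi\operatorname{Re}\big(g_n'(w)\,r\xi\big).
$$

Harnack's inequality gives $r|g_n'(w)|\le H_n(z)$, and we have $|\Pi u|\le2\langle|u|\rangle$. The last term is therefore bounded by $|\kappa A|\langle H_n\rangle\max|\xi|/r$.

At a point $(x,t)$ where $|\xi|$ is maximal, $\partial_t|\xi|=0$, which gives the bound on $\gamma$. Variation of constants over one period, starting at that point, gives (6). ∎

**Remark 1.** The numbers $\Lambda(x)$ and their conjugates form the essential spectrum found in [6], and their argument is $2\pi N(x)$. When the right side of (6) is small, the number of spikes per cycle must therefore be close to an integer at some $x$. For finite $n$ the function $H_n$ is bounded, so a restriction $\gamma=O(|A|)$, as in (4), cannot be avoided.

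### B. Spatially uniform oscillations

Put $k=c_n\kappa$, $A=2\sigma\delta^2$ and $\gamma=k^2\delta^2\Gamma$. Replacing $w$ by $kw$ and $t$ by $t/k$ leaves $N(x)$ unchanged and turns (2) into

$$
\partial_tw=w^2+\eta+i\delta^2\Gamma+\langle\operatorname{Re}h(w)\rangle+\sigma\delta^2\,\Pi\operatorname{Re}h(w),\tag{7}
$$

where $h(w)=g_n(kw)/(c_nk)$. Set $\lambda=k$ for finite $n$ and $\lambda=0$ for $n=\infty$. By (3), $h(w)=-iw+O(\lambda)$, together with its derivatives, on bounded sets.

For $\delta=0$, a uniform solution $w=p=V+iR$ satisfies the first two of the equations

$$
\dot R=2RV,\qquad \dot V=V^2-R^2+\eta+\operatorname{Re}h(p),\qquad \dot\vartheta=2R.\tag{8}
$$

The angle $\vartheta$ increases by $2\pi$ per spike.

Write $\eta=-s(1-s)$ with $0<s<1/2$. For $\lambda=0$, system (8) has the first integral

$$
E=\frac{V^2}{R}+U(R),\qquad U=R+\frac\eta R-\log R,\qquad U'=\frac{(R-s)(R-1+s)}{R^2}.\tag{9}
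$$

There is a saddle at $p=is$. Its homoclinic loop extends to $R=L$, where $U(L)=U(s)$, and encloses a family of closed orbits. For this loop define

$$
S_j(s)=\int_s^L\frac{\sin2\vartheta(R)}{R^j}\,dR,\qquad \vartheta(R)=\int_R^L\frac{dr}{\sqrt{r\,(U(s)-U(r))}},\qquad j=1,2.\tag{10}
$$

By Proposition 4 in the Appendix, $S_1$ and $S_2$ are analytic on $(0,1/2)$ and positive for small $s$. We let $Z$ be the set of $\eta$ for which $S_1S_2=0$, and put $\sigma=\operatorname{sign}(S_1S_2)$. These have the properties stated in the Theorem.

A first integral persists for small $\lambda$. Indeed, by (3), $\operatorname{Re}h(p)$ is an analytic function of $R$ and $Y=V^2$, and (8) gives the regular equation

$$
\frac{dY}{dR}=\frac{Y-R^2+\eta+\operatorname{Re}h}{R}.
$$

Define $E$ as the value of $Y+1+\eta$ at $R=1$ along its solutions. On a fixed compact rectangle in $R>0$ containing the loop, $E$ is analytic, even in $V$, and smoothly close to (9). With $\mu=E_Y/R$ we have

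$$
E_V=\mu\dot R,\qquad E_R=-\mu\dot V,\qquad \mu=R^{-2}+O(\lambda).\tag{11}
$$

Hence (8) preserves the volume $\mu\,dV\,dR\,d\vartheta$, and the saddle and its loop persist. We denote their level by $E_s$ and continue to write $U=E|_{V=0}$.

We start each closed orbit at its point of largest $R$, with $\vartheta=0$. **The symbol $\oint$ denotes integration over two turns of the orbit.** Put $\Theta(E)=\oint2R\,dt$. We call the orbit *resonant* if $\Theta(E)=2\pi m$ for an integer $m$. In that case $e^{2i\vartheta}$ has the same period as the orbit.

Define $h_1(p)$ and $h_2(p)$ by

$$
h\left(p+\frac{2iRb}{1-b}\right)=h(p)+h_1b+h_2b^2+O(b^3).
$$

Then $h_j(-\bar p)=\overline{h_j(p)}$, and $h_1=h_2=2R$ when $\lambda=0$. For a resonant orbit set

$$
\begin{gathered}
G=\oint\frac{dt}{R},\qquad D=-\oint E_R\,dt,\qquad J=\sigma\oint\frac{h_1}{4R}\,dt,\\
B=i\oint E_Vh_2e^{2i\vartheta}\,dt,\qquad C=-\sigma\oint\frac{h_1}{4R}\,e^{2i\vartheta}\,dt.
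\end{gathered}\tag{12}
$$

These numbers are real, because $p(-t)=-\overline{p(t)}$ and $\vartheta(-t)=-\vartheta(t)$.

**Proposition 2.** *Let $\eta\notin Z$ and let $\lambda$ be sufficiently small. For all large $m$ there are levels $E_m\to E_s$ with $\Theta(E_m)=2\pi m$ and $\Theta'(E_m)\ge1$. The period of the orbit $E=E_m$ and its coefficient $G$ are comparable to $m$. Moreover,*

$$
D>0,\qquad BC>0,
$$

*and $|B|,|C|,D$ lie between positive constants depending only on $\eta$.*

**Proof:** Since $E_Y>0$, on an orbit we have $1/|V|=y(R,E)/\sqrt{E-U(R)}$ with $y$ smooth and positive. Also $\Theta=4\int dR/|V|$, where the integral is taken between the turning points. The part of this integral away from the saddle is smooth in $E$ up to $E_s$.

Near the saddle use a coordinate $q$ with $U=E_s-q^2$. The remaining part is then

$$
\int_{q_-}^{q_0}\frac{f(q,E)\,dq}{\sqrt{q^2-q_-^2}},\qquad q_-^2=E_s-E,
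$$

with $f$ smooth and positive. Substituting $q=q_-\cosh u$ shows that its derivative with respect to $\log q_-$ tends to

$$
-f(q_0,E_s)+\int_0^{q_0}f_q(q,E_s)\,dq=-f(0,E_s).
$$

Thus $(E_s-E)\Theta'(E)$ has a positive limit, which gives the levels $E_m$. The claims about the period and $G$ follow because $R$ is bounded above and away from zero.

Using (11) and an integration by parts, we can write

$$
D=\oint\mu\,dV,\qquad B=i\oint\mu h_2e^{2i\vartheta}\,dR,\qquad C=\frac{\sigma}{2i}\oint e^{2i\vartheta}\,d\!\left(\frac{h_1}{8R^2}\right).
$$

Each is twice an integral over the turn centred at $t=0$, with an integrand that is bounded with respect to arc length. The part of the orbit within distance $\epsilon$ of the saddle has length $O(\epsilon)$, uniformly in $m$ and $\lambda$. On the rest of the turn, $p$ and $\vartheta$ depend continuously on $(E,\lambda)$ up to $E=E_s$.

Therefore $D,B,C$ have limits as $m\to\infty$, and these limits are continuous in $\lambda$. At $\lambda=0$ they are

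$$
8\int_s^L\frac{|V|}{R^3}\,dR,\qquad 8S_1,\qquad \frac{\sigma S_2}{2},
$$

respectively. The choice of $\sigma$ completes the proof. ∎

### C. Möbius transformation and Poincaré map

Let $X_0$ be the real Banach space of continuous complex functions on the ring with zero mean. We write a nearly uniform state as

$$
w=p+\frac{2iRb}{1-b},\qquad\text{that is,}\qquad b=\frac{w-p}{w-\bar p},\tag{13}
$$

where $p=V+iR$ is independent of $x$ and $b\in X_0$. At $b=0$ the derivative of this map is $(dp,db)\mapsto dp+2iR\,db$, which is invertible. So $(p,b)$ are smooth coordinates near the uniform states. Rotations and reflections of the ring leave $p$ unchanged.

Put $I=\sigma\delta^2\Pi\operatorname{Re}h(w)$, and define the complex number $\zeta$ by

$$
\dot p=p^2+\eta+i\delta^2\Gamma+\langle\operatorname{Re}h(w)\rangle+\zeta.
$$

Differentiating (13) and using (7), we obtain the exact equation

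$$
\partial_tb=2iRb+\frac{(1-b)^2(I-\zeta)}{2iR}-\frac{\delta^2\Gamma+\operatorname{Im}\zeta}{R}\,b(1-b).
$$

The condition $\langle b\rangle=0$ determines $\zeta$ through

$$
(1+\langle b^2\rangle)\zeta-2i\langle b^2\rangle\operatorname{Im}\zeta=\langle(1-b)^2I\rangle+2i\delta^2\Gamma\langle b^2\rangle.
$$

Since $\langle I\rangle=0$ and $I=O(\delta^2\|b\|)$, we have $\zeta=O(\delta^2\|b\|^2)$. Now let $b=\delta e^{i\vartheta}a$, with $\dot\vartheta=2R$. Then

$$
\begin{aligned}
\dot p&=p^2+\eta+\operatorname{Re}h(p)+\delta^2\left[i\Gamma+\operatorname{Re}\big(h_2e^{2i\vartheta}\langle a^2\rangle\big)\right]+O(\delta^3),\\
\partial_ta&=-\delta^2\left[\frac\Gamma R\,a+\frac{i\sigma}{4R}\big(h_1\Pi a+\bar h_1e^{-2i\vartheta}\Pi\bar a\big)\right]+O(\delta^3).
\end{aligned}\tag{14}
$$

The remainders are $\delta^3$ times smooth functions of $(p,\vartheta,a,\delta)$. Their derivatives are bounded for $p$ near the loop, bounded $a$, small $\delta$ and $0\le\Gamma\le1$.

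We need estimates which are uniform in $m$ and $\Gamma$. **In the rest of Sec. II, $O(\delta^j)$ denotes a quantity bounded by $(e^m/\Gamma)^c\delta^j$**, where $c$ stands for constants depending only on $n,\eta,\kappa$.

Conditions (4) and (5) imply, for small $A$, that

$$
\Gamma\le1,\qquad e^m/\Gamma\le\delta^{-5\nu},\qquad \Gamma G\le c\nu .
$$

Only finitely many constants $c$ occur below, and we choose $\nu$ and then $A_0$ after all of them. We may therefore assume that every quantity $O(\delta)$ that we meet is at most $\delta^{1/2}$, and that

$$
0<\Gamma G\le|C|/2.\tag{15}
$$

Consider the section $V=0$ near the point of the loop with largest $R$. We use $(E,a)$ as coordinates on it, with $b=\delta a$. The flow crosses the section with a speed bounded below independently of $m$, and two turns take a time at most $cm$.

By Gronwall's inequality, applied to (14) and its variational equations, the second return map $\mathcal P$ is defined for $|E-E_m|,\delta\le e^{-cm}$ and bounded $a$. Its derivatives in $(E,a,\delta)$ up to fifth order are bounded by $e^{cm}$. Taylor expansion in $\delta$ gives

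$$
\mathcal P:\quad
\begin{aligned}
E&\mapsto E+\delta^2F(E,a)+O(\delta^3),\\
a&\mapsto e^{i\Theta(E)+i\delta^2\Phi(E,a)}\big(a+\delta^2\mathcal L(E)a\big)+O(\delta^3),
\end{aligned}\tag{16}
$$

with the remainders estimated in $C^2$. The real functions $F$ and $\Phi$ are the first-order changes of $E$ and $\vartheta$, computed from (14) with $\langle a^2\rangle$ held fixed. At $E=E_m$, the definitions (12) give

$$
F=B\operatorname{Im}\langle a^2\rangle-\Gamma D,\qquad \mathcal La=-\Gamma Ga-iJ\,\Pi a+iC\,\Pi\bar a.\tag{17}
$$

The terms containing $\Gamma$ are the damping caused by heterogeneity. The coefficient $C$ describes the amplification of the pattern by the oscillation, and $B$ describes the reverse effect.

### D. Existence

We look for a fixed point of $\mathcal P$ with $a$ even in $x$ and $E=E_m+\delta^2\varepsilon$. In place of $\varepsilon$ we use the unknown $\omega=\Theta'(E_m)\varepsilon+\Phi(E_m,a)$. For $\omega=O(1)$, the fixed point equations divided by $\delta^2$ are

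$$
B\operatorname{Im}\langle a^2\rangle-\Gamma D=O(\delta),\qquad \mathcal La+i\omega a=O(\delta),\tag{18}
$$

with the right sides estimated in $C^1$.

By (15) we can choose $\phi$ such that

$$
C\sin\phi=\Gamma G,\qquad B\cos\phi<0,
$$

and then $|\cos\phi|\ge\sqrt3/2$. Since $BC>0$ and $D>0$, we may define

$$
\alpha=\sqrt{\frac{2CD}{BG}}\;e^{i\phi/2},\qquad a_0=\alpha\cos x,\qquad \omega_0=J-C\cos\phi.\tag{19}
$$

Substitution shows that the left sides of (18) vanish at $(\omega_0,a_0)$.

To linearise there, put

$$
\mathcal N=\mathcal L+i\omega_0,\qquad \ell(u)=2B\operatorname{Im}\langle a_0u\rangle.
$$

On $X_0\cap\ker\Pi$, the operator $\mathcal N$ is multiplication by $-\Gamma G+i\omega_0$. On the complex coefficient $\beta$ of either $\cos x$ or $\sin x$ it acts by $\beta\mapsto iC(\bar\beta-e^{-i\phi}\beta)$, so that

$$
\alpha\mapsto0,\qquad \bar\alpha\mapsto-2\Gamma G\,\bar\alpha.\tag{20}
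$$

The numbers $\alpha$ and $\bar\alpha$ are independent over $\mathbb R$, since $\sin\phi\ne0$. Furthermore,

$$
\ell(a_0)=2\Gamma D,\qquad \ell(\bar a_0)=0,\qquad \ell(ia_0)=B|\alpha|^2\cos\phi<0.\tag{21}
$$

In particular, $\ell\circ\mathcal N=0$.

The linearisation of the left sides of (18) is

$$
(\omega',u)\mapsto\big(\ell(u),\ \mathcal Nu+i\omega'a_0\big).
$$

It is invertible on even functions. Indeed, applying $\ell$ to the second component determines $\omega'$. The first component determines the part of $u$ along $a_0$. Finally, $\mathcal N$ is invertible on the even part of $\ker\ell$.

The reciprocals of $\Gamma$, $|\alpha|$, $\sin\phi$ and $\cos\phi$ are all $O(1)$, so the inverse has norm $O(1)$. The contraction principle now gives a fixed point

$$
E_*=E_m+O(\delta^2),\qquad a_*=a_0+O(\delta).\tag{22}
$$

It is the only even fixed point of this form, because for any such point (18) forces $\omega=\omega_0+O(\delta)$. As $a_*\neq0$, it yields a non-uniform periodic solution $z_m$ of Eq. (1).

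### E. Stability

We now allow all perturbations, whether even or not. We write them as

$$
dE=\delta\,y,\qquad da=i\psi a_0+v,\qquad (y,\psi)\in\mathbb R^2,\quad v\in\ker\ell.
$$

At the point (22), differentiating (16) gives, with $u=da$,

$$
\begin{aligned}
y&\mapsto(1+\delta^2F_E)\,y+\delta\,\ell(u)+O(\delta^2)u+O(\delta^3)y,\\
u&\mapsto u+i\delta\,\Theta'a_0\,y+\delta^2\big(\mathcal Nu+ia_0\Phi_a[u]\big)+O(\delta^2)y+O(\delta^3)u .
\end{aligned}
$$

Here $\Theta'$, $F_E$ and the differential $\Phi_a$ are evaluated at $(E_m,a_0)$. Since $\ell\circ\mathcal N=0$, the block form with respect to $(y,\psi)$ and $v$ is

$$
D\mathcal P=1+\delta\begin{pmatrix}M&0\\0&0\end{pmatrix}+\delta^2\begin{pmatrix}M_{11}&M_{12}\\M_{21}&\mathcal N\end{pmatrix}+O(\delta^3).\tag{23}
$$

All the blocks are $O(1)$, and

$$
M=\begin{pmatrix}0&\ell(ia_0)\\ \Theta'&0\end{pmatrix},\qquad \operatorname{tr}M_{11}=F_E+\Phi_a[ia_0].
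$$

By (21), $\det M>0$. Thus $M$ has a pair of imaginary eigenvalues, and stability is decided at the next order. The relevant combination can be found without computing $F_E$ or $\Phi$.

**Proposition 3.** *If $\lambda$ is sufficiently small, depending only on $n$ and $\eta$, then*

$$
\Delta:=\operatorname{tr}M_{11}+\det M\le-\Gamma G.
$$

**Proof:** Consider the three-dimensional system for $(V,R,\vartheta)$ obtained from (14) by dropping the remainder and fixing $\langle a^2\rangle$ at $Q=\langle a_0^2\rangle$. Starting from $\vartheta=\psi$ is equivalent to replacing $a_0$ by $e^{i\psi}a_0$. The second return map of this system is therefore

$$
(E,\psi)\mapsto\big(E+\delta^2F(E,e^{i\psi}a_0),\ \psi+\Theta(E)+\delta^2\Phi(E,e^{i\psi}a_0)\big)+O(\delta^4).
$$

Its Jacobian determinant at $(E_m,0)$ is $1+\delta^2\Delta+O(\delta^4)$.

We compute this determinant again by Liouville's formula. By (11), the flux of the volume $\mu\,dV\,dR\,d\vartheta$ through the section is $(1+\delta^2f(E,\vartheta))\,dE\,d\vartheta$, with $f$ smooth and $\pi$-periodic in $\vartheta$. The point $(E_m,0)$ and its image differ by $O(\delta^2)$ modulo this period. The two flux densities therefore agree up to $O(\delta^4)$.

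It follows that $\delta^2\Delta$ is, to leading order, the integral of the divergence with respect to this volume:

$$
\Delta=\oint\left[\Gamma\frac{\mu_R}{\mu}+\operatorname{Re}\big(\rho\,e^{2i\vartheta}Q\big)\right]dt,\qquad \rho=\frac{(\mu h_2)_V}{\mu}.
$$

When $\lambda=0$ we have $\mu_R/\mu=-2/R$ and $\rho=0$, so $\Delta=-2\Gamma G$.

In general $\rho(-\bar p)=-\overline{\rho(p)}$, so $\oint\rho e^{2i\vartheta}dt$ is purely imaginary. Only $\operatorname{Im}Q=\Gamma D/B$ then contributes to the second term. Since $D/B$ is bounded by Proposition 2, we obtain

$$
|\Delta+2\Gamma G|\le c'\lambda\,\Gamma G,
$$

with $c'$ depending only on $n$ and $\eta$. ∎

Now conjugate (23) by

$$
1+\delta\begin{pmatrix}0&-M^{-1}M_{12}\\ M_{21}M^{-1}&0\end{pmatrix}.
$$

This removes the off-diagonal blocks at order $\delta^2$ and leaves

$$
\begin{pmatrix}1+\delta M+\delta^2M_{11}&0\\0&1+\delta^2\mathcal N|_{\ker\ell}\end{pmatrix}+O(\delta^3).\tag{24}
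$$

The first block has two complex conjugate eigenvalues. Their squared modulus is its determinant, which by Proposition 3 satisfies

$$
1+\delta^2\Delta+O(\delta^3)\le1-\tfrac12\delta^2\Gamma G.
$$

By (20), the spectrum of the complexified second block consists of

$$
1-\delta^2\Gamma G\pm i\delta^2\omega_0,\qquad 1-2\delta^2\Gamma G,\qquad 1.
$$

The eigenvalue $1$ is simple, with eigenvector $\alpha\sin x$. All the other eigenvalues of both blocks have modulus at most $1-\delta^2\Gamma G/4$.

Both blocks are diagonalised by transformations which are $O(1)$, as are their inverses. The resolvent of the block diagonal operator is therefore $O(1)$ divided by the distance to its spectrum. Hence the spectrum of $D\mathcal P$ lies within $O(\delta^3)$ of the points just listed.

Since $1/(\Gamma G)=O(1)$, this error is much smaller than $\delta^2\Gamma G$. By continuity of spectral projections, $D\mathcal P$ has one simple eigenvalue within $O(\delta^3)$ of $1$, and the rest of its spectrum lies strictly inside the unit circle.

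By Proposition 1, $a_*$ is smooth. Its translates form a smooth curve of fixed points, so the simple eigenvalue is exactly $1$.

To deduce nonlinear stability, take local coordinates $(x_0,u)$, where $x_0$ parametrises this curve and $u$ lies in the complementary spectral subspace. Every point with $u=0$ is fixed. In a small neighbourhood and an adapted norm, $\mathcal P$ therefore contracts $u$ by a fixed factor and changes $x_0$ by at most a constant times $\|u\|$. The iterates converge geometrically to a point of the curve, and the return times converge geometrically too. Hence $z_m$ is stable.

### F. Symmetry and firing rates

Let $\mathcal P_1$ be the first return map, so that $\mathcal P=\mathcal P_1^2$. Over one turn $\vartheta$ increases by $m\pi+O(\delta^2)$, and so

$$
\mathcal P_1(E_*,a_*)=\big(E_m+O(\delta^2),\ (-1)^ma_0+O(\delta)\big).
$$

Follow $\mathcal P_1$ by the rotation $x\mapsto x+m\pi$. The resulting map commutes with $\mathcal P$, preserves evenness, and takes $(E_*,a_*)$ to a fixed point of the form (22). By uniqueness, it fixes $(E_*,a_*)$.

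Thus $p(t)$ repeats after one turn. This is its minimal period, since it crosses the section once per turn.

If $m$ is odd, one turn rotates the pattern by $\pi$. This changes the pattern, because $\Pi a_*\ne0$, so $T$ corresponds to two turns. Together with evenness, this gives the symmetry in (i).

If $m$ is even, $T$ corresponds to one turn. A rotation or reflection acting as a time shift by $T/2$ would make $p$ periodic with period $T/2$, which is impossible.

Finally, (13) gives $\operatorname{Im}w=R+O(\delta)$, and therefore

$$
N(x)=\frac{\vartheta(T)}{2\pi}+O(\delta).
$$

This is $m+O(\delta)$ for odd $m$ and $m/2+O(\delta)$ for even $m$. Property (iii) follows from Proposition 2, since $p(t)$ stays within $O(\delta^2)$ of the resonant orbit and these orbits converge to the homoclinic loop. The proof of the Theorem is complete. ∎

## III. Discussion

We have shown that the number of coexisting stable periodic solutions of Eq. (1) is unbounded over parameter space. This holds for every $n$, including the value $n=2$ used for the computations in [6]. A periodic solution can be recovered from its synaptic input [6,7], so the number of solutions of the self-consistency equation is unbounded as well.

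The spatial structure is essential even though it is weak. For $n=\infty$, $A=0$ and $\gamma>0$, Proposition 1 shows that every periodic solution is uniform. The Dulac function $R^{-2}$ then shows that it is stationary, in agreement with [9,10]. Thus an arbitrarily small symmetric modulation of the kernel, at correspondingly small heterogeneity, takes the number of rhythms from zero to beyond any prescribed bound.

Our result has several limitations. It is asymptotic: we have not estimated $\nu$, $m_0$ or $A_0$, and it does not cover the value $A=-5$ studied in [6]. Attraction is slow, with a rate of order $\gamma$, and we have not determined the sizes of the basins or the effect of a finite number of neurons. We also do not know whether $Z$ is empty, or whether the number of stable periodic solutions can grow faster than logarithmically.

## Appendix

Here $U$ is the function in (9), and $O(\cdot)$ has its usual meaning.

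**Proposition 4.** *The functions $S_1$ and $S_2$ defined in (10) are analytic on $(0,1/2)$. As $s\to0$,*

$$
S_1\to\pi,\qquad sL\,S_2\to2\pi.
$$

**Proof:** On the loop, $V^2=R(U(s)-U(R))$ is $(R-s)^2(L-R)$ times a positive analytic function, and $L$ is analytic in $s$. The substitution $R=L-(L-s)u^2$ therefore gives

$$
\vartheta=\int_0^u\frac{f(u',s)}{1-u'}\,du',
$$

where $f$ is real and analytic on $[0,1]\times(0,1/2)$. For complex $s$ near a given real value we have $|\operatorname{Im}f|\le1/4$, and hence $|\sin2\vartheta|\le(1-u)^{-1/2}$. This bound is integrable, so $S_1$ and $S_2$ are analytic.

Now let $s\to0$. From $U(L)=U(s)=2s-1-\log s$ we obtain $L\sim\log(1/s)$. Write $R=L\xi$ and $\xi=\cos^2(\varphi/2)$, with $0\le\varphi<\pi$. Then

$$
V^2=L^2\xi(1-\xi)(1-q),\qquad q=\frac{\log(1/\xi)}{L(1-\xi)}+\frac{\eta}{L^2\xi}.
$$

Suppose first that $R\ge\sqrt s$. The first term of $q$ is at most $(1+\log(1/\xi))/L\le1/2+o(1)$, and the second is $O(\sqrt s)$. Consequently

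$$
\frac{d\vartheta}{d\varphi}=(1-q)^{-1/2}=1+\frac{\log(1/\xi)}{2L(1-\xi)}+O\!\left(\frac{1+\log^2\xi}{L^2}\right).
$$

Integrating, we find

$$
\vartheta=\varphi+\frac{\chi}{L}+O(L^{-2}),\qquad \chi=\varphi+2\cot\frac\varphi2\,\log\cos\frac\varphi2.\tag{25}
$$

Both $\varphi$ and $\chi$ equal $\pi+O(\xi^{1/3})$, uniformly for $0<\xi\le1$.

Suppose next that $s<R\le\sqrt s$. For small $s$,

$$
U(s)-U(R)=\int_s^R\frac{(r-s)(1-s-r)}{r^2}\,dr\ge\frac{(R-s)^2}{4R^2}.
$$

Thus $1/|V|\le2s^{1/4}/(R-s)$, and

$$
0\le\vartheta(R)-\vartheta(\sqrt s)\le2s^{1/4}|\log(R-s)|.
$$

On this interval $\varphi$ and $\chi$ vary by $O(s^{1/6})$. So (25) holds on all of $(s,L]$ with an additional error $O(s^{1/4}|\log(R-s)|)$. It follows that

$$
\sin2\vartheta=\sin2\varphi+\frac{2\pi}{L}+O\!\left(\frac{\xi^{1/3}}{L}+\frac1{L^2}+s^{1/4}|\log(R-s)|\right).\tag{26}
$$

Integrate (26) against $dR/R$. The first term tends to

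$$
\int_0^\pi\sin2\varphi\,\tan\frac\varphi2\,d\varphi=-\pi.
$$

The second gives $(2\pi/L)\log(L/s)\to2\pi$, and the error is $O(L^{-1}+s^{1/4}L^2)$. Hence $S_1\to\pi$.

Finally, integrate (26) against $s\,dR/R^2$ and use $\sin2\varphi=O(\xi^{1/3})$. This gives

$$
sS_2=\frac{2\pi}{L}+O\big(L^{-2}+s^{1/4}L\big),
$$

which proves the second limit. ∎
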